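# The Space Complexity of Pan-Private Distinct Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

Pan-privacy protects the users of a data stream against an intruder who reads the memory of the algorithm. We determine how much memory this protection costs for counting distinct users.

Consider a universe of $U$ users and streams of arbitrary length. We prove that user-level $\varepsilon$-pan-private counting, with relative error $\alpha$ for all counts above a threshold $n_0$, takes
$$\Theta\!\left(\frac{\log (U/n_0)}{\alpha^2\varepsilon^2}\right)$$
bits. The lower bound holds for every algorithm, even with free hash functions and approximate privacy. Thus the Flajolet–Martin sketch with randomized response is optimal, and the savings of HyperLogLog and its successors are unattainable. The same method gives an exponential gap between pan-privacy and ordinary differential privacy: approximate selection needs $U/\operatorname{polylog}U$ bits under the former and $\operatorname{polylog}U$ bits under the latter.

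For streams of polynomial length and approximate privacy, we give an estimator that reuses its memory and beats the bound above. The space complexity of pan-private counting therefore depends on how often users may repeat.

# 1. Introduction

> "What is the impact of memory in pan-privacy?"
> *Mir, Muthukrishnan, Nikolov and Wright [4]*

Streaming algorithms stay small by forgetting. The sketch of Flajolet and Martin [5] keeps a separate array for every order of magnitude of the distinct count, and uses $O(\alpha^{-2}\log U)$ bits. Later algorithms discard the magnitudes that the count has already passed. HyperLogLog [6] needs $O(\alpha^{-2}\log\log U)$ bits besides its hash function. Kane, Nelson and Woodruff [7] need $O(\alpha^{-2}+\log U)$ bits in total. None of these guarantees depends on the length of the stream.

## 1.1 The Price of Pan-Privacy

Dwork et al. [3] require that the memory itself be differentially private. Digalakis [1] optimizes their density estimator, whose error is proportional to $U$. He proposes Distinct Sampling and the variants of the Flajolet–Martin sketch as the next techniques to make pan-private.

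We show how far this program can go. One user must be unable to make a change that the same user cannot undo, since an intruder could notice it. We turn this observation into a quantitative statement: the memory that serves one magnitude of the count cannot serve another.

## 1.2 Organization & Contributions

**Chapter 2** fixes the model and reviews earlier work. **Chapter 3** analyzes the baseline, a known sketch adapted to pan-privacy.

**Chapter 4** contains the main results:

- A general lower bound that adds up across the scales of a problem (Theorem 4.1).
- The space complexity of pan-private distinct counting, up to an absolute constant (Theorem 4.2).
- An exponential space separation between pan-private and differentially private streaming (Theorem 4.3).

**Chapter 5** treats streams of length at most $T$:

- An $(\varepsilon,\delta)$-pan-private estimator with $O(\alpha^{-2}\varepsilon^{-2}\log\frac1\alpha+\varepsilon^{-4}\log^5\frac{TU}{\delta})$ bits (Theorems 5.1 and 5.2).

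**Chapter 6** lists the questions that remain.

# 2. Pan-Privacy

A stream is a finite sequence of users from $\{1,\dots,U\}$. Logarithms are natural unless a base is shown. The letter $C$ denotes sufficiently large absolute constants. Throughout, $0<\varepsilon\le1$ and $0<\alpha\le 1/100$.

| Notation | Description |
|---|---|
| $F_0(\sigma)$ | Number of distinct users in the stream $\sigma$ |
| $s$ | Bits of memory |
| $X_\sigma$ | State after reading $\sigma$ |
| $A_u$ | Transition matrix of user $u$ |
| $R+u$ | The set $R\cup\{u\}$ |

## 2.1 Basic Definitions & Theorems

**Definition 2.1 (Algorithm).** The state of an $s$-bit algorithm consists of a read-only *seed* from a finite set and a string of $s$ bits. The initial state is random. When user $u$ arrives, the state moves according to a stochastic matrix $A_u$ that preserves the seed. The output is a randomized function of the final state.

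The seed holds the hash functions. It is not charged as memory, and the intruder sees it. Each update is atomic and may use unlimited computation and fresh coins. A clock, if one is used, belongs to the $s$ bits.

Write $P\approx_{\varepsilon,\delta}Q$ if $P(E)\le e^\varepsilon Q(E)+\delta$ and $Q(E)\le e^\varepsilon P(E)+\delta$ for all events $E$. Following [1, 3], two streams are *adjacent* if one results from the other by deleting some or all occurrences of one user.

**Definition 2.2 (Pan-privacy).** An algorithm is $(\varepsilon,\delta)$-pan-private if, for any adjacent streams cut at corresponding positions, the two laws of the pair (state at the cut, final output) satisfy $\approx_{\varepsilon,\delta}$.

Our lower bounds use only the following consequence:
$$X_\sigma\approx_{\varepsilon,\delta}X_{\sigma'}\qquad\text{for all adjacent }\sigma,\sigma'. \tag{1}$$

**Definition 2.3 (Accuracy).** An estimator is $(\alpha,n_0)$-accurate if, on every stream $\sigma$, its output is within $\alpha\max\{F_0(\sigma),n_0\}$ of $F_0(\sigma)$ with probability at least $2/3$. Here $n_0\le U$ is a positive integer.

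We use post-processing, sequential composition, and the Laplace and exponential mechanisms [17]. The upper bounds also use three standard facts.

- **Advanced composition [17].** If $P_i\approx_{\varepsilon_0,0}Q_i$ for $i\le m$, then $\prod_iP_i\approx_{\varepsilon_1,\delta}\prod_iQ_i$, where $\varepsilon_1=\varepsilon_0\sqrt{2m\log(1/\delta)}+m\varepsilon_0(e^{\varepsilon_0}-1)$.
- **Balls and bins [18].** When balls are thrown independently, the indicators of empty bins are negatively associated. Their covariances are therefore nonpositive, and Hoeffding's inequality applies to them.
- **Hájek–Rényi inequality [19].** If $\xi_1,\xi_2,\dots$ are independent and centered with variances at most $v$, then $\mathbb P(\sup_j|\xi_1+\dots+\xi_j|/j\ge\theta)\le 2v/\theta^2$.

## 2.2 Distinct Counting with Differential Privacy

The estimators in [1, 2, 3] target the density $F_0/U$ and combine sampling with randomized response. Mir et al. [4] obtain relative error with real-valued sketches, assuming a bound on each user's frequency. They and Balcer et al. [13] prove lower bounds on the *error* that hold for any amount of memory.

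A second line of work adds noise to classical sketches. Pagh and Stausholm [9] perturb a linear sketch. Hehir, Ting and Cormode [8] apply randomized response to the Flajolet–Martin sketch, and their construction is our baseline. Several sketches are private if their hash functions stay secret [10, 11], an assumption that an intrusion breaks. Desfontaines et al. [12] show that accuracy under unlimited merging conflicts with privacy. We assume nothing about merging.

Dinur et al. [14] and Epasto, Lyu and Manurangsi [15] separate the space of private algorithms from that of non-private ones. The first result is cryptographic. The second concerns continual release on streams with deletions. Our separation is between two notions of privacy, with insertions only and one output. We know of no published space lower bound for pan-private distinct counting beyond the non-private ones.

Our use of strongly connected components and long streams has precedents in the analysis of turnstile automata [16] and in the negative results of [3] for multiple intrusions.

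# 3. The Flajolet–Martin Estimator

We first present the sketch of [8], updated by the resampling rule of [3] with the symmetric parameters of [1]. We claim no novelty for its design. We need its precise space bound, and we reuse its parts in Chapter 5.

For $b\in\{\pm1\}$, let $\operatorname{Flip}(b)$ be a fresh random sign with mean $\tau b$. Put $N_\ell=2^\ell n_0$ and $L=\lceil\log_2(U/n_0)\rceil$. A *$K$-column hash* sends each user, independently, to at most one cell $(\ell,c)\in\{0,\dots,L\}\times\{1,\dots,K\}$. Each cell of level $\ell$ has probability $1-e^{-1/N_\ell}$. These probabilities sum to at most one when $n_0\ge2K$. Define
$$\operatorname{Est}_\ell(z)=N_\ell\log\frac1{\max\{z,e^{-3}\}} .$$

> **Algorithm 3.1: Flajolet–Martin Estimator**
>
> 1. Set $K=\lceil C\alpha^{-2}\varepsilon^{-2}\rceil$ and $\tau=\tanh(\varepsilon/4)$. Draw a $K$-column hash.
> 2. Initialize every cell as $b_{\ell,c}\leftarrow\operatorname{Flip}(+1)$.
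> 3. When a user hashed to $(\ell,c)$ arrives, set $b_{\ell,c}\leftarrow\operatorname{Flip}(-1)$.
> 4. At the end, compute $z_\ell=\frac12+\frac{1}{2\tau K}\big(\sum_cb_{\ell,c}+\operatorname{Laplace}(0,4/\varepsilon)\big)$ for every $\ell$.
> 5. Choose $\hat\ell\in\{0,\dots,L\}$ minimizing $\sum_{i<\hat\ell}(z_i-\frac12)$. Return $\operatorname{Est}_{\hat\ell}(z_{\hat\ell})$.

## 3.1 Privacy Analysis

**Theorem 3.1.** *Algorithm 3.1 is $(\varepsilon,0)$-pan-private.*

*Proof.* Fix the seed. The cells evolve independently, and only the cell of the differing user is affected. At the cut, that cell has law $\operatorname{Flip}(+1)$ or $\operatorname{Flip}(-1)$, and these laws have ratio at most $e^{\varepsilon/2}$. Its final value changes one level sum by at most $2$, so the Laplace noise costs a further $\varepsilon/2$. ∎

## 3.2 Accuracy Analysis

Let $n=F_0(\sigma)$, and let $Y_\ell$ be the fraction of level-$\ell$ cells that receive no user. Then
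$$\mathbb EY_\ell=y_\ell:=e^{-n/N_\ell},\qquad\operatorname{var}Y_\ell\le y_\ell(1-y_\ell)/K .$$
Let $h=h(n)$ be the least $\ell\ge0$ with $n\le2N_\ell$. We have
$$y_\ell<0.14\ \text{ for }\ell<h,\qquad y_\ell>0.77\ \text{ for }\ell\ge h+3. \tag{2}$$
For $h\le\ell\le h+3$ we have $y_\ell\ge e^{-2}$ and $N_\ell\le8\max\{n,n_0\}$. Hence, for these levels,
$$|\operatorname{Est}_\ell(z)-n|\le 8e^3\max\{n,n_0\}\,|z-y_\ell|. \tag{3}$$

**Theorem 3.2.** *If $n_0\ge2K$, then Algorithm 3.1 is $(\alpha,n_0)$-accurate. It uses $K(L+1)$ bits.*

*Proof.* Given the seed, the variables $z_\ell-Y_\ell$ are independent and centered, with variance $O(1/(\varepsilon^2K))$. Since $y_\ell(1-y_\ell)\le\min\{n/N_\ell,N_\ell/n\}$, we also have $\sum_\ell\mathbb E|Y_\ell-y_\ell|=O(K^{-1/2})$.

Apply Markov's inequality to this sum. Apply the Hájek–Rényi inequality to $z_\ell-Y_\ell$, downward from $h-1$ and upward from $h+3$. With probability at least $0.9$, the average of $z_i-y_i$ is then smaller than $1/4$ in absolute value over every interval of levels $[\ell,h)$ or $[h+3,\ell)$. By (2), this forces $h\le\hat\ell\le h+3$.

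By Chebyshev's inequality, with probability at least $0.9$ all these candidate levels satisfy $|z_\ell-y_\ell|\le\alpha/(8e^3)$. Now use (3). ∎

# 4. On the Use of the Allocated Memory

Algorithm 3.1 reads its answer from one level, yet it stores all of them. We now prove that every algorithm pays for all the levels.

Fix an $s$-bit algorithm that satisfies (1) with $\delta\le1/(100U)$. We measure how many states a set of users can move between in both directions. The logarithm of this number lies between $0$ and $s$, and it grows with the set. We show that it must grow substantially at every scale where the algorithm is accurate.

## 4.1 Classes of States

For a set $R$ of users, let $G_R$ be the directed graph on states with an arc $x\to y$ whenever $A_u(x,y)>0$ for some $u\in R$.

**Definition 4.1.** The *$R$-class* $[x]_R$ is the strongly connected component of $x$ in $G_R$. The state $x$ is *$R$-recurrent* if no arc of $G_R$ leaves $[x]_R$. We set
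$$\psi(x,R)=\log\big|[x]_R\big|.$$

Classes merge as $R$ grows, so $\psi(x,\cdot)$ is nondecreasing. The seed never changes, so $0\le\psi\le s$.

**Lemma 4.1.** *For every stream $\sigma$ and every set $R$, the state $X_\sigma$ is $R$-recurrent with probability at least $1-|R|\delta$.*

*Proof.* Every state is $\emptyset$-recurrent. Assume the claim for $R$, and let $R'=R+u$ with $u\notin R$. Let $w$ consist of $m$ independent uniform elements of $R'$, and let $w^-$ be $w$ with all occurrences of $u$ removed.

A finite Markov chain eventually enters a closed class. Hence the probability that $X_{\sigma w}$ is not $R'$-recurrent tends to $0$ as $m\to\infty$. By (1), the corresponding probability for $X_{\sigma w^-}$ is at most $\delta+o(1)$.

If $X_\sigma$ is $R$-recurrent, reading $w^-$ keeps the state inside $[X_\sigma]_R\subseteq[X_\sigma]_{R'}$. In that case $X_\sigma$ is $R'$-recurrent exactly when $X_{\sigma w^-}$ is. So $X_\sigma$ fails to be $R'$-recurrent with probability at most $|R|\delta+\delta$. ∎

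Repeating the users of $R$ for a long time therefore erases everything about the state except its $R$-class.

**Lemma 4.2.** *Fix a set $\mathcal O$ of outputs and a set $R$ of users. There are a function $F_R$ with values in $[0,1]$, constant on $R$-classes, and random streams $w_m$ with user set exactly $R$, such that*
$$\limsup_{m\to\infty}\big|\mathbb P(\text{output on }\sigma w_m\in\mathcal O)-\mathbb EF_R(X_\sigma)\big|\le U\delta\qquad\text{for every }\sigma.$$

*Proof.* For $R=\emptyset$, take $w_m$ empty and let $F_R(x)$ be the probability of an output in $\mathcal O$ from $x$.

Otherwise, let $w_m$ list $R$ once and continue with $J$ independent uniform elements of $R$, where $J$ is uniform on $\{1,\dots,m\}$. Start from an $R$-recurrent state. By Cesàro convergence, the law of the final state tends to the unique stationary law of its class. On that class, let $F_R$ be the probability of an output in $\mathcal O$ under the stationary law. Put $F_R=0$ on the remaining classes, and apply Lemma 4.1. ∎

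## 4.2 A Potential Function

Fix a *base* set $S$ and a nonempty *pool* $V$ of users. Let each user of $V$ arrive according to an independent Poisson process of rate $1/|V|$. Let $B_t$ be the set of users seen by time $t$. Let $X_t$ be the state after reading these arrivals, and let $\mu_t$ be its law.

Let $R_a=S\cup B'_a$, where $B'$ is an independent copy of the process $B$. Define
$$\Phi_t(a)=\mathbb E\,\psi(X_t,R_a),\qquad\Psi(a)=\Phi_0(a).$$
The potential $\Psi$ is nondecreasing and takes values in $[0,s]$. With $u$ uniform in $V$ and independent of everything else, every set function $g$ satisfies
$$\frac{d}{da}\mathbb Eg(R_a)=\mathbb E\big[g(R_a+u)-g(R_a)\big]. \tag{4}$$
Similarly, $\frac{d}{dt}\mu_t=\mathbb E_u(\mu_tA_u-\mu_t)$.

Different scales will involve different times $t$, so we must compare each $\Phi_t$ with the single function $\Psi$. The idea is that a private state hides which users produced it. A somewhat larger set of unrelated users can therefore take their place.

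**Lemma 4.3.** *If $t\le|V|/8$ and $a\ge4t$, then*
$$\Psi(a-3t)-2t\delta s\ \le\ \Phi_t(a)\ \le\ \Psi(a+t)+t\delta s .$$

*Proof.* By Lemma 4.1, $X_0$ is $B_t$-recurrent except with probability $\delta\,\mathbb E|B_t|\le t\delta$. When it is, $X_t$ and $X_0$ lie in the same class for every set containing $B_t$. The set $R_b\cup B_t$ has the law of $R_{b+t}$ and is independent of $X_0$. Therefore
$$\big|\mathbb E\psi(X_t,R_b\cup B_t)-\Psi(b+t)\big|\le t\delta s\qquad(b\ge0). \tag{5}$$
Taking $b=a$ and using monotonicity gives the upper bound.

For the lower bound, take $b=a-4t$. Realize $R_a$ as $R_b\cup\tilde B$, where $\tilde B$ is an independent copy of $B_{4t}$. By (5), it suffices to prove
$$\mathbb E\psi(X_t,R_b\cup\tilde B)\ge\mathbb E\psi(X_t,R_b\cup B_t)-t\delta s. \tag{6}$$
A user of $V$ lies in $B_t$ with probability $q=1-z$, where $z=e^{-t/|V|}\ge7/8$. It lies in $\tilde B$ with probability $\tilde q=q(1+z+z^2+z^3)\ge e^\varepsilon q$.

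In the second argument of $\psi$, replace membership in $B_t$ by membership in $\tilde B$, one user at a time. The state $X_t$ stays as it is. For the step of user $u$, condition on $R_b$ and on the arrivals and $\tilde B$-memberships of all other users. The second argument is then $D$ or $D+u$ for a fixed set $D$.

Let $g(x)=\psi(x,D+u)-\psi(x,D)\in[0,s]$. Let $g_1$ and $g_0$ be the conditional means of $g(X_t)$ given $u\in B_t$ and $u\notin B_t$. The step replaces the term $qg_1$ by $\tilde q\,(qg_1+(1-q)g_0)$.

Deleting the arrivals of $u$ gives an adjacent stream, so (1) yields $e^\varepsilon g_0\ge g_1-\delta s$. Trivially, $e^\varepsilon g_1\ge g_1-\delta s$ as well. The new term is thus at least $qg_1-q\delta s$. Summing over $u$ and using $q|V|\le t$ proves (6). ∎

## 4.3 The Effect of One More User

Fix $t$ and write $\mu=\mu_t$. Inner products and unmarked norms are those of $L^2(\mu)$. Let $P_R$ be conditional expectation under $\mu$ given the $R$-class. It is an orthogonal projection, and its range shrinks as $R$ grows.

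**Lemma 4.4.** *For each user $u$ there is a function $d_u$ on states with*
$$|d_u|\le3\varepsilon,\qquad P_{\{u\}}d_u=0,\qquad\sum_x\big|(\mu A_u)(x)-\mu(x)-\mu(x)d_u(x)\big|\le6\delta .$$

*Proof.* Let $\nu=\mu A_u$. Averaging (1) over the Poisson stream gives $\nu\approx_{\varepsilon,\delta}\mu$. Clip each $\nu(x)$ to the interval $[e^{-\varepsilon}\mu(x),e^\varepsilon\mu(x)]$ and call the result $\nu'$. Then $\sum_x|\nu(x)-\nu'(x)|\le2\delta$.

On the support of $\mu$, put $g=\nu'/\mu-1$ and $d_u=g-P_{\{u\}}g$. Put $d_u=0$ elsewhere. Then $P_{\{u\}}d_u=0$ and $|d_u|\le e^\varepsilon-e^{-\varepsilon}\le3\varepsilon$.

By Lemma 4.1, the arrival of $u$ changes the $\{u\}$-class with probability at most $\delta$. Summing over the $\{u\}$-classes $D$,
$$\mathbb E_\mu|P_{\{u\}}g|=\sum_D|\nu'(D)-\mu(D)|\le2\delta+2\delta .$$
Adding the clipping error gives $6\delta$. ∎

Let $\Delta=\mathbb E_ud_u$ be the average effect of a user from $V$. The next lemma bounds the part of $\Delta$ that survives the repetition of a random set of users.

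**Lemma 4.5.** *For $0\le a_0<a_1$,*
$$\mathbb E\|P_{R_{a_1}}\Delta\|^2\le18\varepsilon^2\,\frac{\Phi_t(a_1)-\Phi_t(a_0)}{(a_1-a_0)^2}.$$

*Proof.* Set $\rho(a)=\mathbb E\|P_{R_a}\Delta\|^2$ and $\kappa(a)=\mathbb E\|P_{R_a}d_u\|^2$. Note that $P_{R+u}d_u=0$ for every $R$.

*First, we bound $\kappa$.* Fix $R$, $u$, and an $(R+u)$-class $D$ of positive mass. Let $D_i$ be the $R$-classes of positive mass inside $D$. Let $p_i=\mu(D_i)/\mu(D)$, and let $v_i$ be the value of $P_Rd_u$ on $D_i$. Since $\sum_ip_iv_i=0$ and $|v_i|\le3\varepsilon$,
$$\sum_ip_iv_i^2=\frac12\sum_{i\ne j}p_ip_j(v_i-v_j)^2\le18\varepsilon^2\sum_ip_i(1-p_i).$$
By $1-p\le\log(1/p)$ and Gibbs' inequality,
$$\sum_ip_i(1-p_i)\le\sum_ip_i\log\frac1{p_i}\le\sum_ip_i\log\frac{|D|}{|D_i|}.$$
Averaging over $D$ gives $\|P_Rd_u\|^2\le18\varepsilon^2\,\mathbb E[\psi(X_t,R+u)-\psi(X_t,R)]$. By (4),
$$\kappa(a)\le18\varepsilon^2\,\Phi_t'(a). \tag{7}$$

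*Next, we derive a differential inequality for $\rho$.* Write $R=R_a$. By (4) and Pythagoras' theorem,
$$-\rho'(a)=\mathbb E\|(P_R-P_{R+u})\Delta\|^2 .$$
Since $u$ is independent of $R$ and $P_{R+u}d_u=0$,
$$\rho(a)=\mathbb E\langle P_R\Delta,d_u\rangle=\mathbb E\big\langle(P_R-P_{R+u})\Delta,\;P_Rd_u\big\rangle .$$
The Cauchy–Schwarz inequality gives $\rho^2\le-\rho'\kappa$.

*Finally, we integrate.* We may assume $\rho(a_1)>0$. As $\rho$ is nonincreasing, it is positive on $[a_0,a_1]$, and there $1\le(1/\rho)'\kappa$. Hence
$$(a_1-a_0)^2\le\Big(\int_{a_0}^{a_1}\sqrt{(1/\rho)'\kappa}\Big)^2\le\frac1{\rho(a_1)}\int_{a_0}^{a_1}\kappa .$$
Substituting (7) finishes the proof. ∎

## 4.4 The General Lower Bound

Given a set $\mathcal O$ of outputs, consider the probability of an output in $\mathcal O$. Let $p^-(Z)$ and $p^+(Z)$ be its infimum and supremum over all streams whose user set is exactly $Z$.

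**Definition 4.2.** The algorithm *resolves* $(S,V,n,\beta)$ if some $\mathcal O$ satisfies
$$\mathbb E\,p^-(R_{(1+\beta)n})-\mathbb E\,p^+(R_n)\ge\tfrac14 .$$

**Theorem 4.1.** *Suppose that the algorithm resolves $(S,V,n,\beta)$, where $0<n\le|V|$ and $0<\beta\le1/12$. Then*
$$\Psi(2n)-\Psi(n/4)\ \ge\ \frac1{450\,\beta^2\varepsilon^2}-\frac{n\delta s}{4}.$$

*Proof.* Let $f(t)=\mathbb EF_{R_n}(X_t)$, with $F_R$ from Lemma 4.2. Follow the Poisson stream of duration $t$ by the stream $w_m$ of the set $R_n$. The combined user set has the law of $R_{n+t}$. Letting $m\to\infty$ at $t=0$ and at $t=\beta n$ gives
$$f(\beta n)-f(0)\ge\tfrac14-2U\delta\ge0.23 .$$

The function $F_R-\frac12$ is constant on $R$-classes and bounded by $\frac12$. The derivative of $\mu_t$ has total mass zero. Lemma 4.4 therefore gives
$$f'(t)\le\mathbb E\big\langle F_{R_n}-\tfrac12,\,P_{R_n}\Delta\big\rangle+3\delta\le\tfrac12\big(\mathbb E\|P_{R_n}\Delta\|^2\big)^{1/2}+3\delta .$$
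Since $3\delta\beta n<0.01$, the mean value theorem provides a time $t\le\beta n$ at which
$$\mathbb E\|P_{R_n}\Delta\|^2\ge\frac4{25\beta^2n^2}.$$
Lemma 4.5, with $a_0=n/2$ and $a_1=n$, yields $\Phi_t(n)-\Phi_t(n/2)\ge1/(450\beta^2\varepsilon^2)$. As $t\le n/12$, Lemma 4.3 bounds the left side by $\Psi(2n)-\Psi(n/4)+3t\delta s$. ∎

Both applications use the same concentration estimate.

**Lemma 4.6.** *Let $\beta=8\alpha$ and $100/\alpha^2\le n\le|V|/8$. Put $\theta(n)=\frac12(\mathbb E|B_n|+\mathbb E|B_{(1+\beta)n}|)$. Then $0.9n\le\theta(n)\le1.1n$, and each of the following events has probability at least $0.98$:*
$$|B_n|\le\theta(n)-2\alpha n,\qquad\qquad\theta(n)+2\alpha n\le|B_{(1+\beta)n}|\le1.1n .$$

*Proof.* The variable $|B_a|$ has mean $|V|(1-e^{-a/|V|})$ and variance at most $a$. The two means lie in $[0.9n,1.08n]$ and differ by at least $8\alpha n\,e^{-1.08/8}\ge6\alpha n$. By Chebyshev's inequality, each variable is within $\alpha n$ of its mean with probability at least $0.98$. ∎

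If $p^+\le1/3$ on the first event and $p^-\ge2/3$ on the second, the gap in Definition 4.2 is at least $0.98\cdot\frac23-\frac13-0.02=0.3$.

## 4.5 Distinct Counting

**Theorem 4.2.** *Let $0\le\delta\le1/(100U)$ and $100/\alpha^2\le n_0\le U/8$. Every $(\varepsilon,\delta)$-pan-private, $(\alpha,n_0)$-accurate estimator uses*
$$s\ \ge\ \frac{\lfloor\log_8(U/n_0)\rfloor}{30000\,\alpha^2\varepsilon^2}$$
*bits. If also $n_0\ge C\alpha^{-2}\varepsilon^{-2}$, the optimal space is $\Theta\big(\alpha^{-2}\varepsilon^{-2}\log(U/n_0)\big)$.*

*Proof.* Take $S=\emptyset$, and let $V$ be the whole universe. Let $J=\lfloor\log_8(U/n_0)\rfloor$, and consider the scales $n=8^jn_0$ for $0\le j<J$.

At scale $n$, let $\mathcal O$ consist of the outputs above $\theta(n)$. On both events of Lemma 4.6, the permitted error is at most $1.1\alpha n<2\alpha n$. So the algorithm resolves $(\emptyset,V,n,8\alpha)$.

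All scales share one potential $\Psi$, and the intervals $[n/4,2n]$ have disjoint interiors. The scales sum to at most $U$. Adding the inequalities of Theorem 4.1 gives
$$s\ge\frac{J}{28800\,\alpha^2\varepsilon^2}-\frac s{400},$$
which implies the lower bound. Theorems 3.1 and 3.2 supply the matching upper bound. ∎

For constant $\alpha$, $\varepsilon$ and $n_0$, the answer is $\Theta(\log U)$ bits. HyperLogLog needs $O(\log\log U)$ bits in the same model of computation.

## 4.6 Selection

Let $\operatorname{rank}(v)$ be the number of distinct users $u\ge v$ in the stream. In *$k$-selection*, on every stream with $F_0\ge2k$, the algorithm must output $v$ with $|\operatorname{rank}(v)-k|\le k/100$, with probability at least $2/3$. An ordinary algorithm keeps the largest users and evicts the rest. Pan-privacy rules out this saving.

**Theorem 4.3.** *Let $2\cdot10^6\le k\le U/32$ and $\delta\le1/(100U)$.*

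1. *Every $(\varepsilon,\delta)$-pan-private algorithm for $k$-selection uses $\Omega(U/(k\varepsilon^2))$ bits.*
2. *If $k\ge C\log^5U$, there is a $(1,0)$-pan-private algorithm with $O((U/k)\log^6U)$ bits.*
3. *If $k\ge C\log U$, there is an algorithm with $O(k\log U)$ bits whose output is user-level $1$-differentially private.*

For $k=\lceil\log^6U\rceil$, protecting the memory thus raises the space from $O(\log^7U)$ to $\Omega(U/\log^6U)$.

*Proof.* (1) Let $V_1,\dots,V_J$ be consecutive blocks of $16k$ users, in increasing order, with $J=\lfloor U/(16k)\rfloor$. Put $S_j=V_1\cup\dots\cup V_{j-1}$ and $\alpha=1/100$. By continuity and Lemma 4.6, some real $n\in[0.9k,2k]$ has $\theta(n)=k$.

Fix $j\ge2$, and let $\mathcal O=\{v:v\ge\min V_j\}$. Consider a stream with user set $S_j\cup B$, where $B\subseteq V_j$. If $|B|\le k-2\alpha n$, no correct answer lies in $\mathcal O$. If $|B|\ge k+2\alpha n$, every correct answer does. So the algorithm resolves $(S_j,V_j,n,8\alpha)$.

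Here $S_j\subseteq R_a\subseteq S_{j+1}$ for all $a$. Theorem 4.1 and monotonicity give
$$\mathbb E\psi(X_0,S_{j+1})-\mathbb E\psi(X_0,S_j)\ge\frac1{3\varepsilon^2}-\frac{k\delta s}2 .$$
Sum over $j=2,\dots,J$. The left sides total at most $s$, and so do the error terms.

(2) Let $\lambda=\lceil\log_2U\rceil+1$. Split the universe into intervals of $\lfloor k/400\rfloor$ users, and build a balanced binary tree over them. Each node runs $O(\lambda)$ independent copies of Algorithm 3.1 on its own users, with $\alpha=1/2000$, privacy parameter $1/(C\lambda^2)$, and $n_0=O(\lambda^4)$. A user enters $O(\lambda^2)$ copies, so composition gives privacy. The space is $O((U/k)\lambda^6)$.

With probability at least $2/3$, the median estimate is accurate at every node. The users from an interval boundary $v$ upward form a disjoint union of at most $\lambda$ nodes. Since $\lambda n_0\le k$, we learn $\operatorname{rank}(v)$ within $(\operatorname{rank}(v)+k)/2000$. Some boundary has rank within $k/400$ of $k$. The boundary whose estimate is nearest to $k$ is therefore a correct answer.

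(3) Store the $2k$ largest distinct users. Apply the exponential mechanism with score $-|\min\{\operatorname{rank}(v),2k\}-k|$, which has sensitivity one. The best score is zero. With probability at least $2/3$, the returned score is at least $-2\log(3U)\ge-k/100$. ∎

## 4.7 Discussion

Every stream in these proofs is finite, but Lemma 4.2 places no bound on its length. The theorems concern algorithms that, like the classical sketches and the estimators of [1, 3], tolerate any number of repetitions. The next chapter shows that this condition cannot be dropped from Theorem 4.2.

# 5. The Recycling Estimator

We now require accuracy only on streams of length at most $T$, and we allow $0<\delta\le1/2$. Privacy will still hold on all streams.

## 5.1 Reusing the Levels

We store only $r=O(\log(1/\alpha))$ rows and map level $\ell$ to row $\ell\bmod r$. A row is never reset. Instead, successive levels of a row use opposite signs, so a row that is full for level $\ell-r$ is empty for level $\ell$.

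Users of old levels must eventually stop writing. A smaller sketch, the *controller*, decides when they stop. It acts through a probability that changes very little with any one user.

Set $\lambda=\log(100TU/\delta)$, $\Lambda=\log(100T)$, $\tau=\tanh(\varepsilon/10)$, and
$$W=\lceil\log_2(C/\alpha)\rceil,\quad r=2W+4,\quad K=\lceil C\alpha^{-2}\varepsilon^{-2}\rceil,\quad K'=\big\lceil C\varepsilon^{-2}\lambda^{3/2}\sqrt{rK}\big\rceil .$$
Let $\chi_\ell=(-1)^{\lfloor\ell/r\rfloor}$.

The controller maintains cells $b'_{\ell,c}$ by steps 2 and 3 of Algorithm 3.1, with this $\tau$ and its own $K'$-column hash. Its *reading* is
$$w=\sum_{\ell=0}^L\varphi(z'_\ell),\qquad z'_\ell=\frac12+\frac1{2\tau K'}\sum_cb'_{\ell,c},$$
where $\varphi(z)$ is $\frac32-2z$ clipped to $[0,1]$. Changing one cell changes $w$ by at most $\gamma=2/(\tau K')$.

> **Algorithm 5.1: Recycling Estimator**
>
> 1. Initialize the controller. Draw an independent $K$-column hash. Fill an $r\times K$ table with independent copies of $\operatorname{Flip}(+1)$.
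> 2. When a user arrives, update the controller and compute $w$.
> 3. If that user is hashed to $(\ell,c)$, then with probability $\min\{1,e^{-\Lambda(w-\ell-W-3)}\}$ write $\operatorname{Flip}(-\chi_\ell)$ into table cell $(\ell\bmod r,\,c)$.
> 4. At the end, let $\hat\ell$ be the integer in $[0,L]$ nearest to $w+\operatorname{Laplace}(0,5\gamma/\varepsilon)$.
> 5. Add independent $\operatorname{Laplace}(0,10/\varepsilon)$ noise to each row sum, obtaining $\Sigma_0,\dots,\Sigma_{r-1}$. Put $z_\ell=\frac12+\chi_\ell\Sigma_{\ell\bmod r}/(2\tau K)$. Return $\operatorname{Est}_{\hat\ell}(z_{\hat\ell})$.

## 5.2 Privacy Analysis

**Lemma 5.1.** *A cell with a given starting value undergoes a sequence of independent write attempts. Attempt $i$ succeeds with probability $g_i$, and then writes $\operatorname{Flip}(b_i)$. Let $\eta\le1/2$. If every $g_i$ changes by a factor in $[e^{-\eta},e^\eta]$, the probability of each final value changes by a factor in $[e^{-8\eta},e^{8\eta}]$.*

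*Proof.* Couple the two runs with one uniform variable per attempt, and use the same written signs. Let $q$ be the probability that some attempt succeeds in at least one run. Given the last such attempt, it succeeds in both runs with probability at least $1-\eta$.

So the probabilities of a final value differ by at most $\eta q$. Each is at least $(1-\eta)q/4\ge q/8$, because a write produces either sign with probability at least $1/4$. ∎

The bound does not depend on the number of attempts.

**Theorem 5.1.** *Algorithm 5.1 is $(\varepsilon,\delta)$-pan-private.*

*Proof.* Fix the seed and two streams that differ in user $u$. Let $b^\circ$ be the controller cell of $u$, and let $c^\circ$ be its table cell. If either does not exist, omit the corresponding steps. Couple the histories of all other controller cells identically, and condition on them.

First fix *any* history of $b^\circ$ in one run and *any* history in the other. The table cells then evolve independently. At each arrival of another user, the two readings differ by at most $\gamma$. The write probabilities therefore differ by a factor of at most $e^\eta$, where
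$$\eta=\Lambda\gamma=O\Big(\frac{\varepsilon}{C\sqrt{rK\lambda}}\Big).$$
We reveal four objects in turn.

- **All table cells other than $c^\circ$, at the cut and at the end.** Apply Lemma 5.1 before and after the cut. The law of each pair of values changes by a factor of at most $e^{16\eta}$. By advanced composition, the total cost is $(\varepsilon/5,\delta)$.
- **The cell $c^\circ$ at the cut.** Its law is a mixture of $\operatorname{Flip}(+1)$ and $\operatorname{Flip}(-1)$, so it costs $\varepsilon/5$.
- **The noisy row sums.** Only the final value of $c^\circ$ is still undetermined, so they cost $\varepsilon/5$.
- **The noisy final reading.** The two readings differ by at most $\gamma$, so it costs $\varepsilon/5$.

The resulting bound $\approx_{4\varepsilon/5,\delta}$ holds for every pair of histories. It therefore holds after averaging over histories, conditionally on the value of $b^\circ$ at the cut. Revealing that value costs the last $\varepsilon/5$. The state at the cut and the output are functions of what has been revealed or conditioned on. ∎

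## 5.3 Accuracy Analysis

**Theorem 5.2.** *If $n_0\ge2\max\{K,K'\}$, then Algorithm 5.1 is $(\alpha,n_0)$-accurate on streams of length at most $T$. Its space is*
$$O\Big(\frac{\log(1/\alpha)}{\alpha^2\varepsilon^2}+\frac{\log^5(TU/\delta)}{\varepsilon^4}\Big).$$

*Proof.* The space is $rK+(L+1)K'=O(rK+\varepsilon^{-2}\lambda^{5/2}\sqrt{rK})=O(rK+\varepsilon^{-4}\lambda^5)$.

*The controller.* At any one time and level, Hoeffding's inequality shows that $z'_\ell$ is within $0.02$ of its mean, except with probability $O(e^{-\Omega(\varepsilon^2K')})$. Take a union bound and use (2). With probability at least $0.99$, we have $h(m)\le w\le h(m)+3$ at all times, where $m$ is the current distinct count.

Attempts with write probability at most $e^{-\Lambda}$ all fail, except with probability $Te^{-\Lambda}=0.01$. So we may assume that a user of level $j$
$$\text{always writes if }m\le2^{W+1}N_j,\qquad\text{never writes if }m>2^{W+4}N_j. \tag{8}$$
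With probability at least $0.99$, the noise in step 4 is smaller than $1/2$ in absolute value. Then $h(n)\le\hat\ell\le h(n)+3$, where $n$ is the final count.

*The table.* Fix one of these at most four levels $\ell\le L$. Number the distinct users in order of first arrival. Call a column $c$ *bad* in any of the following cases:

- Some user of the stream is hashed to $(\ell+jr,c)$ with $j\ge1$.
- Some user with number at most $2^{-W}N_\ell$ is hashed to $(\ell,c)$.
- We have $\ell\ge r$, and no user with number in $(2^{-W}N_{\ell-r},\,2^{W+1}N_{\ell-r}]$ is hashed to $(\ell-r,c)$.

The users in the last case exist, since $n>N_{h(n)}\ge N_\ell/8\ge2^{W+1}N_{\ell-r}$. The three cases have probabilities at most $4\cdot2^{-r}$, $2^{-W}$ and $e^{-2^W}$. The expected fraction of bad columns is thus $O(2^{-W})$.

Consider a column that is not bad. By (8) and $r=2W+4$, level $\ell$ always writes, and the lower levels of its row stop once $m>2^{-W}N_\ell$. Hence, if $(\ell,c)$ receives a user, the last write is $\operatorname{Flip}(-\chi_\ell)$.

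Suppose instead that $(\ell,c)$ receives no user. If $\ell<r$, the cell keeps its initial value $\operatorname{Flip}(\chi_\ell)$. If $\ell\ge r$, level $\ell-r$ writes after all lower levels of the row have stopped. The last write is then $\operatorname{Flip}(-\chi_{\ell-r})=\operatorname{Flip}(\chi_\ell)$.

Given the seed, the controller and the write decisions, the final signs are independent. On the events above, $z_\ell$ therefore differs from $Y_\ell$ by at most the fraction of bad columns, plus a centered error of variance $O(1/(\varepsilon^2K))$. By the inequalities of Markov and Chebyshev, $|z_\ell-y_\ell|\le\alpha/(8e^3)$ at all candidate levels, except with a further probability $0.1$. Now use (3). ∎

For example, take $\varepsilon=1$, $\alpha=\log^{-3}U$, $n_0=\lceil\sqrt U\rceil$, $\delta=U^{-2}$ and $T=U^{O(1)}$. Algorithm 5.1 uses $O(\alpha^{-2}\log\log U)$ bits. By Theorem 4.2, the same accuracy and privacy on all streams require $\Omega(\alpha^{-2}\log U)$ bits.

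# 6. Conclusions & Future Work

## 6.1 Streams of Arbitrary Length

We determined the space complexity of pan-private distinct counting up to an absolute constant, and that of approximate selection, at constant $\varepsilon$, up to logarithmic factors. Both lower bounds follow from one fact: a pan-private algorithm needs new memory for each scale that it resolves. Our proof assumes a small relative error. The cost of approximating the count within a large factor remains open.

## 6.2 Streams of Bounded Length

Under approximate privacy, a bound on the stream length allows memory to be reused. We do not know whether this is possible when $\delta=0$, since our analysis relies on advanced composition. We also do not know whether the factor $\log(1/\alpha)$ in Theorem 5.2 is necessary, or how the optimal space grows with $T$ between the two regimes.
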